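# On the Price of Anarchy of a Weight Vector in Polynomial Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilò proved that, for each fixed vector of player weights, the worst-case prices of anarchy of pure Nash and of coarse correlated equilibria coincide in weighted congestion games. We ask how their common value depends on the weights. For polynomial latencies of degree $d$, its largest possible value is known to be $\Phi^{d+1}$, where $\Phi^{d+1}=(\Phi+1)^d$.

We characterize the weight vectors that attain this bound and determine, for every $d$, the least number of players needed. It is $d+2$, except when $d\equiv4\pmod 6$: then it is $d$ for $d\ge10$ and $5$ for $d=4$. With any number of players and integer weights at most $W$, the price of anarchy falls short of $\Phi^{d+1}$ by $\Theta(W^{-2-2/d})$, or by $\Theta(W^{-2-2/(d-2)})$ when $d\equiv4\pmod6$. For affine latencies we find the exact value. As $W$ grows, it runs through the Fibonacci ratios $5/2,\ 13/5,\ 34/13,\dots$

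## 1 Introduction

The price of anarchy of congestion games with polynomial latencies is known in two extreme cases: equal weights and arbitrary weights. For affine latencies the values are $5/2$ and $(3+\sqrt5)/2$ [2, 10], and Aland et al. [1] found both values for every degree $d$. With arbitrary weights the answer is $\Phi^{d+1}$, where $\Phi$ is the positive root of $X^{d+1}=(X+1)^d$.

Bilò's robustness theorem [5] has a finer scope. It fixes the weight vector $w$ and takes the worst case over everything else. Each $w$ thus receives a number $\mathrm{PoA}_d(w)$, the value of a linear program over $4^n$ types of resources, which is the same for pure, mixed, correlated and coarse correlated equilibria. The theorem does not say what this number is. This suggests the question studied here:

> *Which populations of players are the least efficient? How small can such a population be, and how close to it can one get with integer weights?*

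### 1.1 Our Contribution and Significance

The answers depend on the arithmetic of $\Phi$, and in particular on its algebraic degree $D$. We have $D=d+1$, unless $d\equiv4\pmod6$, in which case $D=d-1$. Theorem 1 shows the following.

1. A vector attains $\Phi^{d+1}$ exactly when it contains a *balanced* set of players, in which $\Phi$ times each member's weight is a sum of weights of other members.
2. The worst case needs exactly $D+1$ players, except that degree $4$ needs five. Fewer players cannot even approach it. For example, degree $9$ needs eleven players and degree $10$ needs only ten.
3. With integer weights at most $W$, the distance from $\Phi^{d+1}$ has exact order $W^{-2D/(D-1)}$.
4. For affine latencies there are closed formulas, both for bounded integer weights and for real weights of bounded ratio. Each interpolates between $5/2$ and $(3+\sqrt5)/2$.

The third result is governed by the simultaneous approximation of $\Phi,\Phi^2,\dots,\Phi^{D-1}$. A nearly worst equilibrium needs each player to be blocked by players whose total weight is about $\Phi$ times her own. The blockers must be blocked in the same way, and so on.

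The smoothness argument sees only the first of these conditions. As a consequence, for every $d\ge2$ and all large $W$, it does not give the right bound for integer weights at most $W$ (Theorem 2). Bilò [5] suggested that the primal-dual method may be stronger than smoothness. Here this happens with selfish players, polynomial latencies and the ordinary sum of costs.

### 1.2 Related Work

The closest work is by van den Bosse, Uetz and Walter [6]. They determine the price of anarchy as a function of the weights for two players with affine latencies. We know of no earlier tight bounds, for arbitrarily many players, under bounded integer weights or a bounded weight ratio beyond the unweighted case. The weight ratio has been used as a parameter for the price of stability of approximate equilibria [9].

The instance of Aland et al. [1] attaining $\Phi^{d+1}$ is based on the binomial expansion of $(\Phi+1)^d$, and its number of players is exponential in $d$. Singleton games with geometric weights approach the bound as the number of players tends to infinity; see, for example, [11]. For $d=1$, Bilò [4] showed that three players suffice. Our small instances realize $\Phi$ as the spectral radius of a digraph. Lind [12] studied which numbers are spectral radii of non-negative integer matrices; we need the least order of a loopless $0/1$ realization of one particular number.

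Roughgarden [14] introduced smoothness and proved it tight for unweighted congestion games. Bhawalkar, Gairing and Roughgarden [3] treated unrestricted weights. Chandan, Paccagnan and Marden [8] showed that smoothness can lose tightness when the players' costs do not sum to the social cost.

We use the primal-dual method of [4, 5], and our Lemma 1 is a quantitative form of the basic inequality of [1].

### 1.3 Paper Organization

Section 2 fixes the notation and collects three preliminary lemmas. Section 3 states the main theorem and proves it in five steps. Section 4 lists open problems. The Appendix makes the comparison with smoothness.

## 2 Definitions, Notation and Preliminaries

Fix an integer $d\ge1$. A game has players $[n]$ with weights $w_i>0$, and each strategy of a player is a non-empty set of resources. Each resource $e$ has a latency $\ell_e$, a polynomial of degree at most $d$ with non-negative coefficients. Write $w(P)=\sum_{j\in P}w_j$. In a profile $\sigma$, the cost of player $i$ and the social cost are

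$$c_i(\sigma)=w_i\sum_{e\in\sigma_i}\ell_e\big(w(\{j:e\in\sigma_j\})\big),\qquad \mathrm{SUM}(\sigma)=\sum_i c_i(\sigma).$$

Let $\mathrm{PoA}_d(w)$ be the supremum of $\mathrm{SUM}(\sigma)/\mathrm{SUM}(o)$ over all games with weights $w$, pure Nash equilibria $\sigma$, and social optima $o$ of positive cost. It is invariant under scaling of $w$. It does not decrease when players are added, since new players can be given private resources of zero latency.

By [5, Theorem 1], with $\epsilon=0$ and $\alpha,\beta$ equal to the identity, $\mathrm{PoA}_d(w)$ is unchanged if $\sigma$ ranges over coarse correlated equilibria and its cost is taken in expectation. All our results therefore hold for these equilibria as well.

Let $\mathrm{PoA}^{\rm int}_d(W)$ be the supremum of $\mathrm{PoA}_d(w)$ over all $n$ and all $w\in\{1,\dots,W\}^n$.

**Definition 1.** A non-empty set $S$ of players is *balanced* if every $i\in S$ has a set $P_i\subseteq S\setminus\{i\}$ with $w(P_i)=\Phi w_i$. A *template* is an irreducible $0/1$ matrix $A$ with zero diagonal, together with a positive vector $v$ such that $Av=\Phi v$.

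Every balanced set contains a template: draw arcs from $i$ to the members of $P_i$, and take a strongly connected component with no outgoing arc.

Throughout, $K$ denotes a positive constant depending only on $d$, unless stated otherwise. Its value may change from line to line. Put

$$\mu=\frac{d\,\Phi}{(d+1)(\Phi+1)}\in(0,1),\qquad \lambda=(1-\mu)\Phi^{d+1},$$

$$G_k(x,q)=\lambda q^{k+1}+\mu x^{k+1}-q(x+q)^k .$$

**Lemma 1.** *For all $x,q\ge0$,*

$$G_d(x,q)\ge (x-\Phi q)^2(x+q)^{d-1}/K,\qquad G_k(x,q)\ge(x+q)^{k+1}/K\quad(0\le k<d).$$

*Proof.* Let $g_k(t)=G_k(t,1)$. Then $g_d(\Phi)=0$ and

$$g_d'(t)=(t+1)^{d-1}\big[\mu(d+1)t^d(t+1)^{1-d}-d\big].$$

The bracket vanishes at $\Phi$ and has positive derivative for $t>0$. Hence $g_d>0$ away from $\Phi$, and $g_d''(\Phi)>0$. In particular, $\lambda-1=g_d(0)>0$. For $k<d$ and $t>0$,

$$(t+1)^k\le\frac{\lambda+\mu t^{d+1}}{(t+1)^{d-k}}<\lambda+\mu t^{k+1}.$$

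Thus $g_d(t)/((t-\Phi)^2(t+1)^{d-1})$ and $g_k(t)/(t+1)^{k+1}$ extend to positive continuous functions on $[0,\infty]$. Compactness and homogeneity give the claim. ∎

**Types and slack.** By splitting resources, we may assume that $\ell_e(x)=a_ex^{k_e}$. Fix an equilibrium $\sigma$ and an optimum $o$. As in [5], classify each resource by its sets of users $P$ in $\sigma$ and $Q$ in $o$. Together with the degree $k$, these form its *type* $(P,Q,k)$. For a type, write

$$x=w(P),\qquad q=w(Q),\qquad \delta_i=w_i\,w(P\cup\{i\})^k\quad(i\in Q),$$

and define its *slack*

$$s=\lambda q^{k+1}+\mu x^{k+1}-\sum_{i\in Q}\delta_i=G_k(x,q)+\sum_{i\in Q}\big(w_i(x+q)^k-\delta_i\big).\tag{1}$$

Every term on the right is non-negative. Write $c_i=c_i(\sigma)$, and add a subscript $e$ to the quantities belonging to the type of $e$. The equilibrium condition gives

$$c_i\le c_i(\sigma_{-i},o_i)=\sum_{e\in o_i}a_e\delta_{e,i}.\tag{2}$$

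Summing (1) over the resources and using (2), we obtain

$$\Gamma:=(1-\mu)\big(\Phi^{d+1}\mathrm{SUM}(o)-\mathrm{SUM}(\sigma)\big)\ \ge\ \sum_ea_es_e\ \ge\ 0.\tag{3}$$

This recovers the upper bound $\Phi^{d+1}$ of [1]. Since $\mathrm{SUM}(\sigma)\ge\mathrm{SUM}(o)$, we also have

$$\Phi^{d+1}-\frac{\mathrm{SUM}(\sigma)}{\mathrm{SUM}(o)}\ \ge\ \frac{\Gamma}{\mathrm{SUM}(\sigma)}.\tag{4}$$

**The number $\Phi$.** Put $z=1+1/\Phi$. Then

$$\Phi=z^d=\frac1{z-1},\qquad z^{d+1}=z^d+1 .$$

**Lemma 2.** *The degree of $\Phi$ over $\mathbb Q$ is $D=d+1$ if $d\not\equiv4\pmod6$, and $D=d-1$ otherwise. The sum of its conjugates is non-zero.*

*Proof.* Selmer [15] proved that $Y^m-Y-1$ is irreducible for all $m\ge2$. He also proved that, for $m\ge3$, the polynomial $Y^m+Y+1$ is irreducible unless $m\equiv2\pmod3$, in which case it is $Y^2+Y+1$ times an irreducible polynomial.

The real number $-1/z$ generates $\mathbb Q(\Phi)$. It is a root of $Y^{d+1}-Y-1$ for odd $d$, and of $Y^{d+1}+Y+1$ for even $d$. This gives $D$.

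In the first case the minimal polynomial of $\Phi$ is $X^{d+1}-(X+1)^d$, whose roots sum to $1$. When $d\equiv4\pmod 6$, this polynomial is divisible by $X^2+X+1$. The minimal polynomial is then the quotient, whose roots sum to $2$. ∎

Let $\|\cdot\|$ denote the distance to the nearest integer. The next lemma is a classical result of Perron (see [7, Chapter V]). We include its short proof.

**Lemma 3.** *For every integer $m\ge1$, $\ \max_{1\le h<D}\|m\Phi^h\|\ge m^{-1/(D-1)}/K$.*

*Proof.* Let $\zeta$ be the maximum, and let $p_h$ be the integer nearest to $m\Phi^h$. Let $f$ be the minimal polynomial of $\Phi$, and write $f(X)/(X-\Phi)=\sum_{h=0}^{D-1}\beta_hX^h$.

The $\beta_h$ form a basis of $\mathbb Z[\Phi]$. So $\xi=\sum_hp_h\beta_h$ is a non-zero algebraic integer, and $|\xi|\le Km$. For each root $\Phi'\ne\Phi$ of $f$, the corresponding conjugate of $\xi$ is within $K\zeta$ of $mf(\Phi)/(\Phi-\Phi')=0$. Taking the norm of $\xi$ gives $1\le Km\zeta^{D-1}$. ∎

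## 3 The Main Result

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *For every $d\ge1$, the following hold.*

**(i)** *$\mathrm{PoA}_d(w)=\Phi^{d+1}$ if and only if $w$ has a balanced set of players.*

**(ii)** *$\sup_{w\in\mathbb R_{>0}^n}\mathrm{PoA}_d(w)=\Phi^{d+1}$ if and only if $n\ge\nu_d$, where*

$$\nu_d=\begin{cases}d+2&\text{if }d\not\equiv4\pmod6,\\ 5&\text{if }d=4,\\ d&\text{if }d\equiv4\pmod 6\text{ and }d\ge10.\end{cases}$$

*For $n\ge\nu_d$, some game attains the supremum.*

**(iii)** *For all integers $W\ge1$,*

$$W^{-2D/(D-1)}/K\ \le\ \Phi^{d+1}-\mathrm{PoA}_d^{\rm int}(W)\ \le\ K\,W^{-2D/(D-1)} .$$

**(iv)** *If $F_r\le W<F_{r+1}$, then $\mathrm{PoA}^{\rm int}_1(W)=F_{2r+1}/F_{2r-1}$. For $1\le R\le\varphi$, the supremum of $\mathrm{PoA}_1(w)$ over all $n$ and all $w\in[1,R]^n$ is*

$$\Lambda(R)=\frac{(R+1)^2+R^2}{R^2+1}.$$

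*For $R\ge\varphi$, this supremum is $\Lambda(\varphi)=\varphi^2$.*

*Proof.* There are five steps.

### Step 1) From templates to inefficient games

A template yields a worst-case game. Moreover, perturbing its weights causes only a second-order loss, which part (iii) will need.

**Lemma 4.** *Let $(A,v)$ be a template, and suppose that $\max_i|w_i-v_i|\le\varepsilon$, with $\varepsilon\ge0$ sufficiently small. Then some game with weights $w$ has price of anarchy at least $\Phi^{d+1}-O(\varepsilon^2)$. The implied constant depends only on $d$ and the template.*

*Proof.* Put

$$x_i=(Aw)_i,\qquad t_i=\frac{x_i}{w_i},\qquad \kappa_i=\frac{t_i^{d+1}}{(t_i+1)^d},\qquad T_{ij}=\frac{A_{ij}w_j}{x_i}.$$

The matrix $T$ is stochastic and irreducible. Let $\rho$ be the Perron root of $\mathrm{diag}(\kappa)T$, and let $\pi$ be its positive left eigenvector with $\sum_i\pi_i=1$.

We first show that $\rho=1+O(\varepsilon^2)$. Let $\mathcal R(w,u)$ be the Perron root of $\mathrm{diag}(1+u)T$. It is a simple eigenvalue, so $\mathcal R$ is analytic near $(v,0)$. Since $\mathcal R(w,0)=1$, we have

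$$\mathcal R(w,u)=1+L_w(u)+O(|u|^2)$$

uniformly for $w$ near $v$, where $L_w$ is a linear form of bounded norm.

Take $u_i=t_i/\Phi-1=O(\varepsilon)$. Then

$$\mathrm{diag}(1+u)T=\Phi^{-1}\mathrm{diag}(w)^{-1}A\,\mathrm{diag}(w),$$

which has Perron root exactly $1$. Hence $L_w(u)=O(\varepsilon^2)$. Taylor expansion gives

$$\kappa_i=1+\tau u_i+O(\varepsilon^2),\qquad \tau=d+1-\frac{d\,\Phi}{\Phi+1}>0.\tag{5}$$

Therefore $\rho=1+\tau L_w(u)+O(\varepsilon^2)=1+O(\varepsilon^2)$.

Now construct the game. For each $i$, create a resource $e_i$ of latency $a_ix^d$, where $a_i=\pi_i/(w_i(x_i+w_i)^d)$. Also create a resource $f_i$ of constant latency $(\rho-1)^+\pi_i/w_i$. Player $j$ has the two strategies

$$\sigma_j=\{e_i:A_{ij}=1\},\qquad o_j=\{e_j,f_j\}.$$

Her cost in $\sigma$ is $\sum_i\pi_i\kappa_iT_{ij}=\rho\pi_j$. Since $A_{jj}=0$, deviating costs her $\pi_j+(\rho-1)^+\pi_j\ge\rho\pi_j$. Thus $\sigma$ is an equilibrium, and

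$$\mathrm{SUM}(\sigma)=\rho=\sum_i\pi_i\kappa_i .$$

By (5), this implies $\sum_i\pi_iu_i=O(\varepsilon^2)$. A second Taylor expansion gives

$$\mathrm{SUM}(o)=\sum_i\pi_i(t_i+1)^{-d}+(\rho-1)^+=\Phi^{-(d+1)}+O(\varepsilon^2).$$

The optimum costs at most $\mathrm{SUM}(o)$, so the lemma follows. ∎

### Step 2) From inefficient games to templates

**Lemma 5.** *Let $w^{(1)},w^{(2)},\ldots\in\mathbb R^n_{>0}$ satisfy $\mathrm{PoA}_d(w^{(m)})\to\Phi^{d+1}$. Suppose that all the limits $\theta_{ij}=\lim_m w^{(m)}_j/w^{(m)}_i\in[0,\infty]$ exist. Then there is a template $(A,v)$, indexed by a subset of $[n]$, on which $v_j/v_i=\theta_{ij}$.*

*Proof.* Call $P$ a *support* of $i$ if $i\notin P$, if $\theta_{ij}>0$ for all $j\in P$, and if $\sum_{j\in P}\theta_{ij}=\Phi$.

Suppose that some non-empty set contains a support of each of its members. Draw arcs from each member to its support, and take a strongly connected component with no outgoing arc. All the limits within this component are finite and positive, so it is the required template.

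Suppose instead that there is no such set. By removing players one at a time, we can number them so that no player $i$ has a support in $\{i+1,\dots,n\}$. We claim that there is a constant $K'$ such that, for all large $m$, all types and all $i\in Q$,

$$\delta_i\le K'\Big(s+\sum_{j\in P,\ j<i}w_jx^k\Big).\tag{6}$$

If not, then, since there are finitely many types, we can fix a type, a player $i\in Q$ and a subsequence along which the parenthesis divided by $\delta_i$ tends to zero. Along this subsequence:

- Since $\delta_i\le(x+q)^{k+1}$, equation (1) and Lemma 1 force $k=d$ and $x/q\to\Phi$.
- Since $s\ge w_i(x+q)^d-\delta_i$, we get $w(P\cup\{i\})/(x+q)\to1$. Hence $i\notin P$ and $w_i/q\to1$, and so $\sum_{j\in P}\theta_{ij}=\Phi$.
- For $j\in P$ with $j<i$, we have $w_jx^d/\delta_i\to0$, and so $\theta_{ij}=0$.

The set $\{j\in P:\theta_{ij}>0\}$ is then a support of $i$ in $\{i+1,\dots,n\}$. This contradiction proves (6).

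Multiply (6) by $a_e$ and sum over $e\in o_i$. By (2) and (3),

$$c_i\le K'\Big(\Gamma+\sum_{j<i}c_j\Big).$$

Induction on $i$ gives $\mathrm{SUM}(\sigma)\le(1+K')^n\,\Gamma$. By (4), $\mathrm{PoA}_d(w^{(m)})$ stays bounded away from $\Phi^{d+1}$, contrary to the hypothesis. ∎

Lemma 4 with $\varepsilon=0$ and Lemma 5 for a constant sequence prove (i).

Every sequence in $\mathbb R^n_{>0}$ has a subsequence along which all the limits $\theta_{ij}$ exist. The two lemmas therefore reduce (ii) to showing that the smallest template has order $\nu_d$.

### Step 3) The smallest template

**Lemma 6.** *The least order of a template is $\nu_d$.*

*Proof.* The minimal polynomial of $\Phi$ divides the characteristic polynomial of a template $A$. They cannot be equal, because $A$ has trace zero and the conjugates of $\Phi$ have non-zero sum. So the order $n$ is at least $D+1$. For $d=4$ we also have $n-1\ge\Phi>3$, because row sums are at most $n-1$ and $3^5<4^4$. Hence $n\ge\nu_d$ in all cases.

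It remains to construct a balanced set of $\nu_d$ players. A *chain with base $\omega$* is a set of players of weights $\omega,\omega z,\dots,\omega z^L$. Since $z-1=1/\Phi$,

$$\Phi\cdot\omega z^i=\Phi\omega+\sum_{j=0}^{i-1}\omega z^j.\tag{7}$$

So every member of a chain satisfies Definition 1 as soon as some set of players outside the chain has weight $\Phi\omega$.

*A construction with $d+2$ players, valid for every $d$.* Take the chain $1,z,\dots,z^d$ and one further player of weight $\Phi$. That player serves the chain through (7). The chain in turn has total weight $\Phi(z^{d+1}-1)=\Phi^2$, so the set is balanced.

*The case $d=4$.* Here $z^3=z+1$. Take two disjoint chains, with weights $1,z,z^2$ and $z,z^2$. The second has total weight $z^4=\Phi$, and the first has total weight $z^5=\Phi z$. Each serves the other, so these five players form a balanced set.

*The case $d\equiv4\pmod6$ with $d\ge10$.* Take the chain $1,z,\dots,z^{d-7}$, which has $d-6$ players. Each of the following four numbers is the weight of a subset of the chain:

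$$\Theta=\sum_{\substack{0\le i\le d-7\\ i\bmod6\in\{0,1,2\}}}z^i=\frac{z^{d-4}-1}{(z-1)(z^3+1)},$$

$$X_1=z^{d-8}+z^{d-7},\qquad X_2=\Theta+z^{d-7},\qquad X_3=z^{d-10}+z^{d-9}+z^{d-8}+z^{d-7}.$$

Add six players, with weights $p_1,p_2,p_3,u_1,u_2,u_3$ defined by

$$\begin{aligned}
\Phi p_1&=p_2+p_3+X_1, &\qquad \Phi u_3&=p_1+p_2+p_3,\\
\Phi p_2&=p_1+p_3+X_2, & \Phi u_2&=p_1+p_2+p_3+u_3,\\
\Phi p_3&=p_2+X_3, & \Phi u_1&=p_1+p_3+u_2+u_3+\Theta .
\end{aligned}$$

Put $\Delta=z+z^2-z^3$. The left-hand system has the solution

$$\begin{aligned}
\Phi\Delta\,p_1&=(2z-z^2)X_1+(z^2-z)X_2+(z^2-z)X_3,\\
\Phi\Delta\,p_2&=(z-1)X_1+X_2+(z^2-z)X_3,\\
\Phi\Delta\,p_3&=(z-1)^2X_1+(z-1)X_2+(2z-z^2)X_3 .
\end{aligned}$$

Since $\Phi>2$, we have $1<z<3/2$. So $\Delta$ and all six weights are positive, and the six new players satisfy Definition 1 by construction.

By (7), it now suffices to show that $B=p_2+p_3+u_1+u_2+u_3$ equals $\Phi$. With $M=p_1+p_2+p_3$, we have

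$$u_3=(z-1)M,\qquad u_2=(z-1)zM,\qquad u_1=(z-1)(z^2M-p_2+\Theta).$$

Thus $B=z^3M-p_1+(z-1)(\Theta-p_2)$. Substituting the solution above,

$$\begin{aligned}
\Phi\Delta B&=(z^4-1)X_1+(z^5-z^2+1)X_2+(z^5-z^3+z^2)X_3+\Delta\Theta\\
&=(z+1)(z^4-z^3+1)\,\Theta+(2z^2+2z+1)z^{d-4}.
\end{aligned}$$

The closed form of $\Theta$ gives

$$(z-1)(z^2-z+1)\,\Phi\Delta B=(2z-1)z^d-(z^4-z^3+1).$$

Multiply by $z-1$ and use $(z-1)z^d=1$. The right side becomes

$$2z-1-(z-1)(z^4-z^3+1)=(z^2-z+1)\Delta .$$

Hence $(z-1)^2\Phi B=1$, that is, $B=\Phi$. The $d$ players form a balanced set. ∎

This proves (ii).

### Step 4) Integer weights

We prove the two inequalities of (iii) separately.

**Lemma 7.** *$\Phi^{d+1}-\mathrm{PoA}^{\rm int}_d(W)\ge W^{-2D/(D-1)}/K$.*

*Proof.* Consider a game with weights in $\{1,\dots,W\}$. For $0\le h<D$, put

$$\psi_h(i)=\frac{\|\Phi^hw_i\|}{w_i},\qquad M_h=\sum_ic_i\,\psi_h(i)^2 .$$

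The weights are integers, so $M_0=0$. By Lemma 3,

$$\sum_{h=1}^{D-1}M_h\ \ge\ W^{-2D/(D-1)}\,\mathrm{SUM}(\sigma)/K.\tag{8}$$

We claim that, for every type and every $0\le h<D-1$,

$$\sum_{i\in Q}\delta_i\,\psi_{h+1}(i)^2\le K\Big(s+\sum_{j\in P}w_jx^k\,\psi_h(j)^2\Big).\tag{9}$$

This is trivial for $Q=\emptyset$. Otherwise there are three cases.

*Case 1: $k<d$ or $x/q\notin[\Phi/2,2\Phi]$.* The left side is at most $(x+q)^{k+1}$, which is at most $Ks$ by Lemma 1.

*Case 2: $k=d$, $x/q\in[\Phi/2,2\Phi]$ and $|Q|\ge2$.* Since $w_i\psi_{h+1}(i)^2\le1$, the left side is at most $|Q|(x+q)^d$. For $i\in Q$, the numbers $w_i$ and $q-w_i$ are positive integers with sum $q$, so their product is at least $q/2$. By (1),

$$s\ \ge\ \sum_{i\in Q}w_i(q-w_i)(x+q)^{d-1}\ \ge\ |Q|(x+q)^d/K .$$

*Case 3: $k=d$, $Q=\{i\}$ and $t=x/w_i\in[\Phi/2,2\Phi]$.* The triangle inequality gives

$$\|\Phi^{h+1}w_i\|\le\Phi^h|\Phi w_i-x|+\sum_{j\in P}\|\Phi^hw_j\| .$$

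Dividing by $w_i$,

$$\psi_{h+1}(i)\le\Phi^h|t-\Phi|+t\sum_{j\in P}\frac{w_j}x\,\psi_h(j).$$

The coefficients $w_j/x$ sum to one. Squaring and applying Jensen's inequality,

$$\psi_{h+1}(i)^2\le K\Big((t-\Phi)^2+\sum_{j\in P}\frac{w_j}x\,\psi_h(j)^2\Big).$$

Multiply by $\delta_i\le Kx^{d+1}$. Since $(t-\Phi)^2x^{d+1}\le Ks$ by Lemma 1, we obtain (9).

Now multiply (9) by $a_e$ and sum over the resources. By (2) and (3),

$$M_{h+1}\le K(\Gamma+M_h).$$

Starting from $M_0=0$, this gives $M_h\le K\Gamma$ for all $h<D$. Combining with (8) and (4) proves the lemma. ∎

**Lemma 8.** *$\Phi^{d+1}-\mathrm{PoA}^{\rm int}_d(W)\le KW^{-2D/(D-1)}$, and $d+2$ players suffice for this bound.*

*Proof.* By adjusting $K$, we may assume that $W$ is large. Take the template with $d+2$ players from Step 3, and multiply its weights by $\Phi^d$. Each $v_i$ is then an integer combination of $1,\Phi,\dots,\Phi^{D-1}$.

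By Dirichlet's simultaneous approximation theorem, for each integer $N\ge1$ there is an integer $1\le m\le N^{D-1}$ with $\|m\Phi^h\|\le1/N$ for all $1\le h<D$. Lemma 3 forces $m\ge N^{D-1}/K$.

Let $w_i$ be the integer nearest to $mv_i$. For large $N$,

$$1\le w_i\le KN^{D-1},\qquad |w_i/m-v_i|\le\frac K{mN}\le KN^{-D}.$$

Choose $N$ of order $W^{1/(D-1)}$ so that all $w_i\le W$. Lemma 4 and scale invariance give

$$\Phi^{d+1}-\mathrm{PoA}_d(w)\le KN^{-2D}\le KW^{-2D/(D-1)}. \qquad ∎$$

### Step 5) Exact values for affine latencies

Both lower bounds come from one game. It has players $0,1,2$ of weights $1,R,R$ and four resources $e_1,e_2,f_1,f_2$, all of latency $x$. The strategies are

$$\sigma_0=\{e_1,e_2\},\qquad\sigma_1=\{e_2,f_1\},\qquad\sigma_2=\{e_1,f_2\},$$

$$o_0=\{f_1,f_2\},\qquad o_1=\{e_1\},\qquad o_2=\{e_2\}.$$

In $\sigma$, every player is indifferent between her two strategies, and $\mathrm{SUM}(\sigma)/\mathrm{SUM}(o)=\Lambda(R)$. For $R=F_r/F_{r-1}$, the weights scale to $F_{r-1},F_r,F_r$, and

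$$\Lambda(R)=\frac{F_{r+1}^2+F_r^2}{F_r^2+F_{r-1}^2}=\frac{F_{2r+1}}{F_{2r-1}}.$$

For the upper bounds we give dual solutions. Put $\gamma=\Lambda(R)$; then $\gamma\ge5/2$ for $1\le R\le2$. It suffices to find multipliers $y_i\in[1,\gamma]$ such that every type with $k=1$ satisfies

$$E:=x\sum_{j\in P}(y_j-1)w_j-\sum_{i\in Q}y_iw_i(x+w_i)+\gamma q^2\ \ge\ 0.\tag{10}$$

Indeed, the corresponding inequality for $k=0$ is $\sum_{j\in P}(y_j-1)w_j-\sum_{i\in Q}y_iw_i+\gamma q\ge0$, which is automatic. Summing these inequalities with coefficients $a_e$ gives

$$\sum_iy_i\big(c_i-c_i(\sigma_{-i},o_i)\big)+\gamma\,\mathrm{SUM}(o)\ge\mathrm{SUM}(\sigma),$$

and the first sum is non-positive by (2). Inequality (10) is clear when $Q=\emptyset$.

**Lemma 9.** *If $F_r\le W<F_{r+1}$, then $\mathrm{PoA}^{\rm int}_1(W)\le F_{2r+1}/F_{2r-1}$.*

*Proof.* Let $R=F_r/F_{r-1}$ and $R'=F_{r+1}/F_r=1+1/R$. Give all players the multiplier $y=1+R/(R^2+1)$. Then

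$$E=(y-1)(x-Rq)(x-R'q)+y\Big(q^2-\sum_{i\in Q}w_i^2\Big).$$

By Cassini's identity, $|R-R'|=1/(F_{r-1}F_r)$. Hence any fraction strictly between $R$ and $R'$ has denominator at least $F_{r-1}+F_r>W$. This gives $E\ge0$ when $|Q|=1$.

If $|Q|\ge2$, then

$$q^2-\sum_{i\in Q}w_i^2\ \ge\ q\big(q-\max_{i\in Q}w_i\big)\ \ge\ \frac{q^2}{W+1}\ \ge\ \frac{q^2}{F_{r+1}} .$$

The first term of $E$ is at least $-(y-1)q^2/(4F_{r-1}^2F_r^2)$. Since $F_{r+1}\le2F_r$, we again have $E\ge0$. ∎

**Lemma 10.** *If $1\le R\le\varphi$ and $w\in[1,R]^n$, then $\mathrm{PoA}_1(w)\le\Lambda(R)$.*

*Proof.* Set

$$u=\frac{R^2(2R-1)}{(R^2+1)^2},\qquad \beta=\frac{R(R^2-R-1)^2}{(R^2+1)^2},\qquad y_i=1+u+\frac\beta{w_i}.$$

We first check that $7/5\le y_i\le3/2$. With $b=R-1\ge0$, the inequality $u+\beta/R\ge2/5$ is equivalent to

$$2-6b+4b^2+12b^3+3b^4\ge0 .$$

This holds because $1+1+12b^3\ge6b$, by the inequality of arithmetic and geometric means. The inequality $u+\beta\le1/2$ is equivalent to

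$$(R-1)\big[2R^2(R^2-R-1)-(R-1)(R^2+1)\big]\le0,$$

which holds for $1\le R\le\varphi$.

If $|Q|\ge2$, then $\sum_{i\in Q}w_i^2\le\frac R{R+1}q^2\le\frac58q^2$. Therefore

$$E\ \ge\ \tfrac25x^2-\tfrac32xq+\tfrac{25}{16}q^2\ \ge\ 0 .$$

If $|Q|=1$, then $q\in[1,R]$. Put $t=x/q$ and $H(t)=ut^2-(1+u)t+\gamma-1-u$. Then

$$\frac E{q^2}=H(t)+\frac\beta q\big((|P|-1)t-1\big).$$

Direct substitution gives the identities

$$H(R)=\beta,\qquad H(t)+\frac\beta R(t-1)=u\Big(t-1-\frac1R\Big)^2 .$$

Moreover, $H$ is non-increasing on $[0,R]$, because $u(2R-1)\le1$ for $R\le\varphi$.

If $t\le R$, then $(|P|-1)t\ge0$, since $t=0$ when $P$ is empty. So $E/q^2\ge H(t)-\beta\ge0$.

If $t>R$, then $x>R$ and hence $|P|\ge2$. So $E/q^2\ge H(t)+\frac\beta R(t-1)\ge0$. ∎

For $R\ge\varphi$, the game with weights $1,\varphi,\varphi$ meets the general upper bound $\varphi^2$. This proves (iv) and completes the proof of Theorem 1. ∎

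## 4 Conclusions and Open Problems

For a fixed degree, a weight vector is worst possible exactly when it contains a positive eigenvector, with eigenvalue $\Phi$, of a loopless digraph. The algebraic degree of $\Phi$ determines how fast integer weights approach the worst case. Apart from $d=4$, it also determines how many players the worst case needs. The exceptional residue class $d\equiv4\pmod6$ arises from a cyclotomic factor of $X^{d+1}-(X+1)^d$.

Several questions remain open.

- What is the exact price of anarchy with $n<\nu_d$ players? It is known for $n=2$ and $d=1$ [6].
- For $d\ge2$, what is the least weight ratio that allows $\Phi^{d+1}$? For $d=1$, part (iv) shows that it is $\varphi$.
- Can the value $\mathrm{PoA}_d(w)$ of Bilò's exponentially large program be computed in polynomial time?
- Our constructions use general strategy sets. Do network games need more than $\nu_d$ players?

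## Appendix: Smoothness Is Not Tight for Bounded Integer Weights

Following [14], a game is *$(\lambda',\mu')$-smooth* if all pairs of profiles $\sigma,\sigma'$ satisfy

$$\sum_ic_i(\sigma_{-i},\sigma'_i)\le\lambda'\,\mathrm{SUM}(\sigma')+\mu'\,\mathrm{SUM}(\sigma).$$

Let $\rho_d(W)$ be the infimum of $\lambda'/(1-\mu')$ over the pairs with $\mu'<1$ for which every game with latencies of degree at most $d$ and weights in $\{1,\dots,W\}$ is smooth. This is the best bound the smoothness argument gives for the class. In primal-dual terms, it gives every player the same multiplier.

**Theorem 2.** *For every $\eta>0$ we have $\rho_d(W)\ge\Phi^{d+1}-O(W^{-4+\eta})$, with a constant depending on $d$ and $\eta$. Consequently, for every $d\ge2$ and all sufficiently large $W$,*

$$\rho_d(W)>\mathrm{PoA}^{\rm int}_d(W).$$

*Proof.* Consider $p$ players of weight $1$ and one player of weight $q\le W$. Each chooses between a resource of latency $x^d$ and a resource of arbitrarily small constant latency. Let the first resource be used by exactly the $p$ unit players in $\sigma$, and by exactly the remaining player in $\sigma'$. In the limit, smoothness gives

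$$(t+1)^d\le\lambda'+\mu't^{d+1},\qquad t=p/q.\tag{11}$$

Let $t_1<\Phi<t_2$ be the nearest fractions to $\Phi$ with denominator at most $W$. The function $t^{d+1}-(t+1)^d$ has opposite signs at these two points. So there is a random variable $t\in\{t_1,t_2\}$ with

$$\mathbb E\,t^{d+1}=\mathbb E\,(t+1)^d=:V .$$

Taking expectations in (11) gives $\lambda'/(1-\mu')\ge V$. The function $g_d$ from Lemma 1 has a double zero at $\Phi$, so

$$(1-\mu)(\Phi^{d+1}-V)=\mathbb E\,g_d(t)\le K(t_2-t_1)^2 .$$

Let $q\le q'$ be the denominators of $t_1$ and $t_2$ in lowest terms, in some order. These fractions are Farey neighbours, so $t_2-t_1=1/(qq')$ and $q'>W/2$.

Roth's theorem [13] states that, for an irrational algebraic number $\Phi$ and each $\eta'>0$, there is $C>0$ with $|\Phi-p/q|\ge Cq^{-2-\eta'}$ for all fractions $p/q$. Hence $q^{1+\eta'}\ge Cq'$. Taking $\eta'$ small gives $(t_2-t_1)^2=O(W^{-4+\eta})$, which proves the first claim.

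For $d\ge2$ we have $D\ge3$. Theorem 1(iii) then gives $\mathrm{PoA}^{\rm int}_d(W)\le\Phi^{d+1}-W^{-3}/K$, and the second claim follows. ∎
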